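\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{When the strong converse holds for the pure-loss bosonic channel with infinitely many modes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde and Winter proved a strong converse for the classical capacity of the single-mode pure-loss channel under a maximum photon number constraint. We determine how far their theorem extends when each channel use consists of infinitely many modes, with transmissivities $\eta_1\geq\eta_2\geq\cdots>0$, and a codeword for $n$ uses contains at most $\lceil nN_S\rceil$ photons. The capacity $C(N_S)$ is finite exactly when $\Lambda=\limsup_k\eta_k\ln k$ is finite. Among channels of finite capacity, we prove that the strong converse holds if and only if $\Lambda=0$, and that it is exponential if and only if $\eta_k$ decays at least as fast as a power of $k$. When $\eta_k\ln k$ converges to a finite $\Lambda$, we find the optimal rate at every error probability $\varepsilon\in(0,1)$:
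\[
\max_{0\leq x\leq N_S}\left\{C(N_S-x)+\frac{\Lambda x}{\ln(1/\varepsilon)}\right\}.
\]
A trade-off between rate and error can therefore survive a strict cap on the photon number. However, for codes without feedback, the error above capacity is asymptotically at least $1/e$ on every one of these channels, and this constant cannot be improved.
\end{abstract}

\section*{Introduction}

Light crossing a passive linear medium is described by a family of normal modes, each attenuated independently of the others:
\begin{equation}
\hat b_k=\sqrt{\eta_k}\,\hat a_k+\sqrt{1-\eta_k}\,\hat e_k,\qquad k=1,2,\ldots
\label{eq:channel}
\end{equation}
Here $\hat a_k$ and $\hat b_k$ belong to the sender and the receiver, and the environment modes $\hat e_k$ start in the vacuum. A free-space link has infinitely many such modes \cite{SGE05}. In this paper, one use of the pure-loss channel $\mathcal N$ means one use of the whole family, and we take $1\geq\eta_1\geq\eta_2\geq\cdots>0$. (If the transmissivities cannot be sorted in this way, infinitely many of them exceed a positive constant, and the capacity is infinite.) With a budget of $N$ photons per use, the classical capacity in nats is \cite{GGLMSY04}
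\begin{equation}
C(N)=\sup\Big\{\sum_k g(\eta_kN_k):N_k\geq0,\ \sum_kN_k\leq N\Big\},
\label{eq:capacity}
\end{equation}
where $g(z)=(z+1)\ln(z+1)-z\ln z$.

The strong converse is the statement that the success probability tends to zero at every rate above capacity. Wilde and Winter \cite{WW14} studied it for a single mode of (\ref{eq:channel}). They showed that it fails under a mean photon number constraint $N_S$, because the rate $g(\eta N_S/(1-\varepsilon))$ is then achievable with error $\varepsilon$. They also showed that it holds if the average codeword lies almost entirely in the subspace with at most $\lceil nN_S\rceil$ photons. Their proof compresses the output into a subspace of bounded photon number and counts its dimension.

Strong converses under such a constraint were later obtained for phase-insensitive Gaussian channels \cite{BGWW15} and for general single-mode Gaussian channels \cite{ALG26}. For phase-insensitive channels, a bound on the mean and variance of the photon number also suffices, and the second-order term is known \cite{MWW26}. In finite dimension, every memoryless quantum channel is now known to obey an exponential strong converse \cite{CT26,BT26}. These results do not cover (\ref{eq:channel}), for which even the one-photon subspace has infinite dimension.

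In fact, the conclusion can fail there. The channel with $\eta_k=1/(1+\ln k)$ has finite capacity. Encode a message $m\leq\lceil e^{nR}\rceil$ by putting $\lfloor nN_S\rfloor$ photons into mode $m$. A single surviving photon identifies the message, so the success probability is at least $1-e^{-N_S/R}-o(1)$, however large $R$ is. Our aim is to decide exactly when this happens and how much the best code gains.

The example has two antecedents. Hayashi \cite{H10} studied coherent-state communication with a fixed total energy and a growing number of pulses, where Poisson statistics likewise produce a nonvanishing error. For classical memoryless channels with general alphabets, the strong converse has long been tied to uniform integrability of the information density \cite{A66}, and this is the property that the example lacks. To our knowledge, the criteria and the optimal trade-off below are new.

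\section*{Summary of results}

Fix $N_S>0$. Let $P_n(R)$ be the supremum of the average success probability over all codes for $\mathcal N^{\otimes n}$ with at least $e^{nR}$ messages and at most $\lceil nN_S\rceil$ photons in each codeword. Codewords may be mixed or entangled, and the decoding measurement is arbitrary. Put
\[
\Lambda=\limsup_{k\to\infty}\eta_k\ln k .
\]
The capacity is finite exactly when $\Lambda<\infty$, which we assume in this summary.

\begin{enumerate}
\item If $\Lambda>0$, the strong converse fails at every rate above capacity (Section~\ref{sec:codes}).

\item A weaker statement holds for all transmissivities and all blocklengths. A code with error $\varepsilon<1/e$ and at most $L$ photons carries no more than $nC((L+1)/n)$ nats, plus a constant depending only on $\varepsilon$ (Section~\ref{sec:universal}).

\item Our main result is that the codes of Section~\ref{sec:codes} are optimal. For every $R>C(N_S)$,
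\[
\limsup_{n\to\infty}P_n(R)=1-\exp\left(-\Lambda\max_{0\leq x\leq N_S}\frac{x}{R-C(N_S-x)}\right).
\]
Thus the strong converse holds if and only if $\Lambda=0$. On some channels, rates above capacity become achievable as soon as $\varepsilon>1/e$ (Section~\ref{sec:tradeoff}).

\item For $R>C(N_S)$, the probability $P_n(R)$ decays exponentially if and only if $\sum_k\eta_k^p<\infty$ for some finite $p>0$. We also give channels on which the decay is a stretched exponential or a power law, with exact leading constants (Section~\ref{sec:speed}).

\item If $\eta_k\ln k\to\Lambda>0$, a bounded number of feedback bits removes the threshold $1/e$ (Section~\ref{sec:feedback}).
\end{enumerate}

The converse bounds start from the dimension argument of \cite{WW14}. We change the subspace to which it is applied, and we control the weak modes with a sharp inequality of Samuels--Feige type. That inequality comes from recent work in probability \cite{VT26,FHWYZZ26,NW26}. The appendix gives a complete proof of the case that we use.

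\section{No strong converse when the transmissivities decay slowly}
\label{sec:codes}

A \emph{pattern} is a finitely supported sequence $a=(a_k)$ of photon numbers. The corresponding number states $|a\rangle$ form an orthonormal basis of the Fock space. The channel has the isometric extension
\begin{equation}
U|a\rangle=\sum_{b\leq a}\sqrt{w(b|a)}\,|b\rangle|a-b\rangle,\qquad
w(b|a)=\prod_k\binom{a_k}{b_k}\eta_k^{b_k}(1-\eta_k)^{a_k-b_k}.
\label{eq:isometry}
\end{equation}
Under $w$, each photon in mode $k$ survives independently with probability $\eta_k$. The channel $\mathcal N^{\otimes n}$ has the same form, with each transmissivity repeated $n$ times. By concavity of $g$, its capacity function (\ref{eq:capacity}) is $t\mapsto nC(t/n)$.

Let $\Pi_L$ project onto the patterns with at most $L$ photons. A code consists of states $\rho_1,\ldots,\rho_M$ and a POVM $\{D_m\}$. It has \emph{at most $L$ photons} if $\Tr\{\Pi_L\rho_m\}=1$ for all $m$.

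\begin{remark}
\label{rem:shadow}
The constraint in \cite{WW14} is the slightly weaker condition $M^{-1}\sum_m\Tr\{\Pi_L\rho_m\}\geq1-\delta_n$, with $\delta_n\to0$. Given such a code, replace $\rho_m$ by $\Pi_L\rho_m\Pi_L+(1-\Tr\{\Pi_L\rho_m\})|0\rangle\langle0|$. The new code has at most $L$ photons. By the gentle operator lemma \cite{W99}, its success probability is smaller by at most $2\sqrt{\delta_n}$. Limiting success probabilities are therefore the same under both constraints. The decay rates in Section~\ref{sec:speed} refer to the strict one.
\end{remark}

\subsection{The capacity function}

\begin{lemma}
\label{lem:capacity}
The function $C$ has the following properties.
\begin{enumerate}
\item[(a)] For $N\geq0$ and $x>0$, we have $C(N+x)\geq C(N)+\Lambda x$. In particular, $C(x)=\infty$ if $\Lambda=\infty$.
\item[(b)] If $\Lambda<\infty$, then $C$ is finite, nondecreasing, concave and continuous on $[0,\infty)$, with $C(0)=0$.
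\item[(c)] If $0<R_0<C(N)$, there are codes with at least $e^{nR_0}$ messages, at most $nN$ photons and error tending to zero. They involve only the first $K_0$ modes of each use, for some $K_0$ independent of $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The supremum in (\ref{eq:capacity}) is approached by allocations supported on finitely many modes, say the first $K_0$. Spread the extra budget $x$ evenly over the modes $K_0<k\leq K$. Since $g$ is increasing and $g(z)\geq z\ln(1/z)$, these modes contribute at least $\eta_Kx\ln((K-K_0)/x)$. The upper limit of this quantity as $K\to\infty$ is $\Lambda x$.

(b) For $s>0$ we have $g(z)\leq sz-\ln(1-e^{-s})$, with equality at $z=1/(e^s-1)$. Taking $s=\beta/\eta_k$ in mode $k$ gives
\begin{equation}
C(N)\leq\beta N+F(\beta),\qquad F(\beta)=-\sum_k\ln\big(1-e^{-\beta/\eta_k}\big).
\label{eq:gibbs}
\end{equation}
If $\beta>\Lambda'>\Lambda$, then $e^{-\beta/\eta_k}\leq k^{-\beta/\Lambda'}$ for large $k$, so $F(\beta)$ is finite. By dominated convergence, $F(\beta)\to0$ as $\beta\to\infty$. Hence $C$ is finite everywhere and continuous at zero. Monotonicity and concavity follow from (\ref{eq:capacity}), and concavity gives continuity on $(0,\infty)$.

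(c) Choose $N_1,\ldots,N_{K_0}>0$ with $\sum_kN_k<N$ and $\sum_kg(\eta_kN_k)>R_0$. By \cite[Section~3]{WW14}, every rate below $g(\eta_kN_k)$ is achievable on mode $k$ with vanishing average error, by codes whose average state has more than $\lceil nN_k\rceil$ photons with vanishing probability. Take the tensor product of these codes and apply Remark~\ref{rem:shadow}.
\end{proof}

\subsection{A code with a reliable part and a risky part}

We divide the photons between a reliable code and a single pulse whose mode index carries the rest of the message. For $y>0$, write
\[
\tau(y)=\eta_{\lceil e^y\rceil}.
\]

\begin{lemma}
\label{lem:code}
Suppose that $\Lambda<\infty$ and $R>C(N_S)$. If $0<x\leq N_S$ and $y>R-C(N_S-x)$, then
\begin{equation}
P_n(R)\geq(1-o(1))\Big[1-\big(1-\tau(ny)\big)^{\lfloor nx\rfloor}\Big].
\label{eq:lower}
\end{equation}
Consequently $\limsup_nP_n(R)\geq1-e^{-\Lambda x/y}$. If $\eta_k\ln k\to\Lambda$, the same bound holds for the lower limit.
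\end{lemma}

\begin{proof}
If $x<N_S$, choose $0<R_0<C(N_S-x)$ with $R_0+y>R$, and send the first part of the message with the code of Lemma~\ref{lem:capacity}(c). If $x=N_S$, omit this part and set $R_0=K_0=0$.

The second part of the message is an integer $k$ with $K_0<k\leq\lceil e^{ny}\rceil$. The sender puts $\lfloor nx\rfloor$ photons into mode $k$ of the first channel use. The receiver counts photons in the modes beyond $K_0$, and he learns $k$ unless all of them are lost. For large $n$ there are at least $e^{nR_0}(e^{ny}-K_0)\geq e^{nR}$ messages, and each codeword has at most $nN_S$ photons. The two parts use different modes and succeed independently. Since $\eta_k\geq\tau(ny)$, this proves (\ref{eq:lower}).

Now let $k\to\infty$ along a sequence on which $\eta_k\ln k\to\Lambda$, and take $n=\lfloor(\ln k)/y\rfloor$. Then $\tau(ny)\geq\eta_k$, so $n\tau(ny)\geq\Lambda/y-o(1)$ for these $n$. If $\eta_k\ln k$ converges, then $n\tau(ny)\to\Lambda/y$ along all $n$.
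\end{proof}

\section{A converse bound for arbitrary transmissivities}
\label{sec:universal}

This section concerns one use of a pure-loss channel with finitely or countably many modes of positive transmissivity. It therefore applies to $\mathcal N^{\otimes n}$ as well. We need three lemmas. The first is the dimension argument of \cite{WW14}, stated for an arbitrary set of output patterns.

\begin{lemma}
\label{lem:dimension}
Let $S$ be a finite set of patterns. Suppose that $\sum_{b\notin S}w(b|a)\leq q$ for every pattern $a$ with at most $L$ photons. Then the success probability $P$ of any code with $M$ messages and at most $L$ photons satisfies
\[
\sqrt P\leq\sqrt{|S|/M}+\sqrt q .
\]
\end{lemma}

\begin{proof}
Let $\Theta=\sum_{b\in S}|b\rangle\langle b|$ and $\sigma_m=\mathcal N(\rho_m)$. By (\ref{eq:isometry}), the operator $U^\dagger((I-\Theta)\otimes I)U$ is diagonal in the number basis, with entries $\sum_{b\notin S}w(b|a)$. Hence $\Tr\{(I-\Theta)\sigma_m\}\leq q$. The triangle inequality for the Hilbert--Schmidt norm gives
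\[
\sqrt{\Tr\{D_m\sigma_m\}}
\leq\big\|D_m^{1/2}\Theta\sigma_m^{1/2}\big\|_2+\big\|D_m^{1/2}(I-\Theta)\sigma_m^{1/2}\big\|_2
\leq\sqrt{\Tr\{D_m\Theta\}}+\sqrt q .
\]
Take the root mean square over $m$, and use Minkowski's inequality and $\sum_m\Tr\{D_m\Theta\}=|S|$.
\end{proof}

To obtain a finite set, we give a photon received in mode $k$ the weight $1/\eta_k$.

\begin{lemma}
\label{lem:count}
The number of patterns $b$ with $\sum_kb_k/\eta_k\leq t$ is at most $e^{C(t)}$.
\end{lemma}

\begin{proof}
Let $b$ be uniform on any finite set $S$ of such patterns. The geometric distribution maximizes entropy at a given mean, so subadditivity of entropy gives $\ln|S|\leq\sum_kg(\E b_k)$. The numbers $N_k=\E b_k/\eta_k$ sum to at most $t$, so the right side is at most $C(t)$.
\end{proof}

With these weights, each transmitted photon contributes one unit on average, whichever mode it occupies. The total need not concentrate, because the weights are unbounded. The next inequality takes the place of a law of large numbers. Its proof and its origin are given in the appendix.

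\begin{lemma}
\label{lem:feige}
Let $B_1,\ldots,B_\ell$ be independent Bernoulli variables with means $p_i\in(0,1]$. For every real $t\geq\ell+1$,
\[
\Pr\Big\{\sum_{i=1}^\ell B_i/p_i\geq t\Big\}\leq1-(1-1/t)^\ell .
\]
\end{lemma}

\begin{theorem}[Universal converse]
\label{thm:universal}
For any pure-loss channel, any code with $M$ messages and at most $L$ photons, and any $t\geq L+1$, the success probability $P$ satisfies
\begin{equation}
\sqrt P\leq\sqrt{e^{C(t)}/M}+\sqrt{1-(1-1/t)^L}.
\label{eq:universal}
\end{equation}
In particular, a code with error $\varepsilon<1/e$ has
\[
\ln M\leq C(L+1)-2\ln\big(\sqrt{1-\varepsilon}-\sqrt{1-1/e}\,\big).
\]
\end{theorem}

\begin{proof}
We may assume that $C(t)<\infty$. Apply Lemma~\ref{lem:dimension} to $S=\{b:\sum_kb_k/\eta_k<t\}$. Lemma~\ref{lem:count} bounds $|S|$. Lemma~\ref{lem:feige}, with one Bernoulli variable for each input photon, bounds $q$. For the last claim, take $t=L+1$ and use $(L/(L+1))^L\geq1/e$.
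\end{proof}

\begin{remark}
The last term of (\ref{eq:universal}) is optimal for every $L\geq1$ and $t\geq L+1$. Take $M$ modes of equal transmissivity $\eta<1/t$, and send $L$ photons in the mode labelled by the message. Then $P\geq1-(1-\eta)^L$. Also $C(t)=Mg(\eta t/M)=\eta t\ln M+O(1)$, so the first term on the right of (\ref{eq:universal}) vanishes as $M\to\infty$. Finally let $\eta\uparrow1/t$.
\end{remark}

\section{The optimal trade-off between rate and error}
\label{sec:tradeoff}

Theorem~\ref{thm:universal} allows all photons to fluctuate as much as those in the weakest modes. For many uses of a fixed channel we can do better, because the contribution of the first $K$ modes concentrates. We treat those modes separately, and we charge about $\ln k$ nats for a photon received in a mode $k>K$.

Assume that $\Lambda<\infty$. For $r>C(N_S)$ and an integer $K\geq1$, define
\begin{equation}
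Q_n(r,K)=\sup\ \Pr\Big\{\sum_{i=1}^{\ell}B_i\ln k_i\geq n\big[r-C(N_S-x)\big]\Big\}.
\label{eq:Q}
\end{equation}
The supremum is over $x\in[0,N_S]$, integers $0\leq\ell\leq nx+1$, and modes $k_1,\ldots,k_\ell>K$, with repetitions allowed. The $B_i$ are independent Bernoulli variables with means $\eta_{k_i}$. The event says that the photons in the weak modes make up the rate that the other photons cannot carry.

\begin{lemma}
\label{lem:reduction}
Let $\Lambda<\infty$ and $C(N_S)<r<R$. For every sufficiently large $K$ there is a $c>0$ such that, for all large $n$,
\[
\sqrt{P_n(R)}\leq\sqrt{Q_n(r,K)}+e^{-cn}.
\]
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $(1+\gamma)r+3\gamma<R$. By uniform continuity, there is a $\xi>0$ with $C(z+2\xi)\leq C(z)+\gamma$ for all $z\in[0,N_S]$. Let $K$ be large enough that
\[
\prod_{k>K}\big(1-k^{-1-\gamma}\big)^{-1}\leq e^\gamma .
\]
For an output pattern $b=(b_{jk})$, where $j\leq n$ labels the channel use, set
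\[
H(b)=\sum_j\sum_{k\leq K}b_{jk}/\eta_k,\qquad T(b)=\sum_j\sum_{k>K}b_{jk}\ln k .
\]
Put $L=\lceil nN_S\rceil$. For $0\leq\ell\leq L$, let $x_\ell=\ell N_S/L$ and
\[
S_\ell=\big\{b:\ H(b)\leq n(N_S-x_\ell+2\xi),\quad T(b)<n[r-C(N_S-x_\ell)]\big\}.
\]
We will apply Lemma~\ref{lem:dimension} to $S=\bigcup_\ell S_\ell$. The union covers codewords in which different divisions of the photons are mixed or superposed.

First we bound $|S|$. By Lemma~\ref{lem:count}, the condition on $H$ leaves at most $e^{n[C(N_S-x_\ell)+\gamma]}$ patterns on the modes $k\leq K$. The number of patterns on the modes $k>K$ with $T<t$ is at most
\[
\sum_be^{(1+\gamma)(t-T(b))}=e^{(1+\gamma)t}\prod_{k>K}\big(1-k^{-1-\gamma}\big)^{-n}\leq e^{(1+\gamma)t+n\gamma},
\]
where the sum runs over all patterns on those modes. Multiplying the two counts gives $|S_\ell|\leq e^{n[(1+\gamma)r+2\gamma]}$. Thus $|S|\leq(L+1)e^{n(R-\gamma)}$.

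Next, fix an input pattern with at most $L$ photons, of which $\ell$ are in modes $k>K$. We have $\ell\leq nx_\ell+1$ and $L-\ell\leq n(N_S-x_\ell)+1$. The variable $H$ is a sum of at most $L-\ell$ independent variables, each with mean one and with values in $[0,1/\eta_K]$. Once $n\xi\geq1$, Hoeffding's inequality \cite{H63} shows that the first condition defining $S_\ell$ fails with probability at most $\exp(-2n^2\xi^2\eta_K^2/L)$. The second fails with probability at most $Q_n(r,K)$. Lemma~\ref{lem:dimension} now gives
\[
\sqrt{P_n(R)}\leq\sqrt{(L+1)e^{-n\gamma}}+\sqrt{Q_n(r,K)}+\exp(-n^2\xi^2\eta_K^2/L).\qedhere
\]
\end{proof}

For $R>C(N_S)$ and $\nu\geq1$, define
\[
\kappa_\nu(R)=\max_{0\leq x\leq N_S}\frac{x}{[R-C(N_S-x)]^\nu}.
\]
This is a positive continuous function of $R$. Lemma~\ref{lem:capacity}(a) gives $R-C(N_S-x)>\Lambda x$, and hence
\begin{equation}
\Lambda\kappa_1(R)<1.
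\label{eq:belowone}
\end{equation}
This inequality is what places us in the range where Lemma~\ref{lem:feige} applies.

Let $C_\varepsilon(N_S)$ denote the supremum of the rates $R$ for which $P_n(R)\geq1-\varepsilon$ for all large $n$.

\begin{theorem}[Optimal trade-off]
\label{thm:main}
Suppose that $\Lambda<\infty$. For every $R>C(N_S)$,
\begin{equation}
\limsup_{n\to\infty}P_n(R)=1-e^{-\Lambda\kappa_1(R)}<1-1/e.
\label{eq:main}
\end{equation}
In particular, the strong converse holds if and only if $\Lambda=0$. If moreover $\eta_k\ln k\to\Lambda$, then $P_n(R)$ converges, and for every $\varepsilon\in(0,1)$,
\begin{equation}
C_\varepsilon(N_S)=\max_{0\leq x\leq N_S}\left\{C(N_S-x)+\frac{\Lambda x}{\ln(1/\varepsilon)}\right\}.
\label{eq:epscap}
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:code} with an $x$ that attains $\kappa_1(R)$, and let $y\downarrow R-C(N_S-x)$. When $\eta_k\ln k$ converges, this also bounds the lower limit.

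For the upper bound, fix $r\in(C(N_S),R)$ and write $\kappa=\kappa_1(r)$. By (\ref{eq:belowone}), we can choose $\Lambda'>\Lambda$ with $\Lambda'\kappa<1$. Take $K$ large enough that Lemma~\ref{lem:reduction} applies and $\ln k\leq\Lambda'/\eta_k$ for all $k>K$. The event in (\ref{eq:Q}) then implies
\[
\sum_{i=1}^\ell B_i/\eta_{k_i}\geq t,\qquad t=\frac{n[r-C(N_S-x)]}{\Lambda'} .
\]
Here $t\to\infty$ as $n\to\infty$, uniformly in $x$. The definition of $\kappa$ gives $\ell\leq nx+1\leq\Lambda'\kappa t+1$, so $t\geq\ell+1$ for large $n$. By Lemma~\ref{lem:feige}, the event has probability at most
\[
1-(1-1/t)^{\Lambda'\kappa t+1}=1-e^{-\Lambda'\kappa}+o(1),
\]
uniformly over the choices in (\ref{eq:Q}). Lemma~\ref{lem:reduction} yields $\limsup_nP_n(R)\leq1-e^{-\Lambda'\kappa_1(r)}$. Letting $\Lambda'\downarrow\Lambda$ and then $r\uparrow R$ proves (\ref{eq:main}).

Finally, let $R_*\geq C(N_S)$ be the right side of (\ref{eq:epscap}). Rates below $C(N_S)$ are achievable by Lemma~\ref{lem:capacity}(c). If $C(N_S)<R<R_*$, then $\Lambda\kappa_1(R)>\ln(1/\varepsilon)$, so $\lim_nP_n(R)>1-\varepsilon$. If $R>R_*$, both strict inequalities are reversed.
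\end{proof}

When $\Lambda>0$, the rate (\ref{eq:epscap}) is unbounded as $\varepsilon\to1$, like the rate achieved in \cite{WW14} under a mean photon number constraint. Unlike that rate, it equals the capacity for all $\varepsilon\leq1/e$, by Lemma~\ref{lem:capacity}(a).

\begin{remark}[The threshold $1/e$ is attained]
Consider the channel with
\[
1/\eta_k=1+\ln k+3\ln(1+\ln k),
\]
for which $\eta_k\ln k\to1$. The allocation $N_k=[\eta_k(e^{1/\eta_k}-1)]^{-1}$ has a finite sum $N_*$, since its terms are $O(1/(k\ln^2k))$. It attains equality in (\ref{eq:gibbs}) at $\beta=1$. For $N_S>N_*$, it follows that
\[
C(N_S)\leq N_S+F(1)=C(N_*)+N_S-N_* .
\]
Taking $x=N_S-N_*$ in (\ref{eq:epscap}) shows that $C_\varepsilon(N_S)>C(N_S)$ for every $\varepsilon>1/e$. For this channel and these budgets, $C_\varepsilon(N_S)=C(N_S)$ if and only if $\varepsilon\leq1/e$.
\end{remark}

\section{How fast the success probability decays}
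\label{sec:speed}

When $\Lambda=0$, Theorem~\ref{thm:main} gives no rate of convergence. Lemmas~\ref{lem:code} and~\ref{lem:reduction} remain accurate when the success probability is small, and they show that the rate depends on the tail of the transmissivities. We write $f\sim h$ when $f/h\to1$.

\begin{theorem}[Speed of the strong converse]
\label{thm:speed}
Suppose that $\Lambda<\infty$, and fix $R>C(N_S)$.
\begin{enumerate}
\item[(a)] We have $P_n(R)\leq e^{-cn}$ for some $c>0$ and all large $n$ if and only if $\eta_k\leq k^{-\lambda}$ for some $\lambda>0$ and all large $k$. Equivalently, $\sum_k\eta_k^p<\infty$ for some finite $p>0$.
\item[(b)] If $\ln(1/\eta_k)\sim\lambda(\ln k)^\nu$ with $\lambda>0$ and $0<\nu<1$, then
\[
-\ln P_n(R)\sim\lambda\,[R-C(N_S)]^\nu\,n^\nu .
\]
\item[(c)] If $\eta_k\sim\lambda(\ln k)^{-\nu}$ with $\lambda>0$ and $\nu>1$, then
\[
P_n(R)\sim\lambda\,\kappa_\nu(R)\,n^{1-\nu}.
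\]
\end{enumerate}
\end{theorem}

\begin{proof}
The two conditions on $\eta_k$ in (a) are equivalent because $k\eta_k^p\leq\sum_j\eta_j^p$.

\emph{Lower bounds.} For any admissible $x$ and $y$, Lemma~\ref{lem:code} gives $P_n(R)\geq\tau(ny)/2$ for large $n$. If $P_n(R)\leq e^{-cn}$, the choice $n=\lfloor(\ln k)/y\rfloor$ yields $\eta_k\leq2e^ck^{-c/y}$ for large $k$. This proves necessity in (a). Letting $x\downarrow0$ and $y\downarrow R-C(N_S)$ in the same estimate gives the lower bound on $P_n(R)$ in (b). In (c), the right side of (\ref{eq:lower}) is asymptotic to $\lambda xy^{-\nu}n^{1-\nu}$, and we optimize over $x$ and $y$.

\emph{Upper bounds in (a) and (b).} Suppose that $\eta_k\leq\exp(-\lambda'(\ln k)^\nu)$ for all $k>K$, where $\lambda'>0$ and $0<\nu\leq1$. Fix $r\in(C(N_S),R)$ and $\gamma\in(0,1)$, and put
\[
t=n[r-C(N_S)],\qquad s=(1-\gamma)\lambda't^{\nu-1}.
\]
In (\ref{eq:Q}) the threshold is at least $t$, and $\ell\leq n(N_S+1)$. The probability that some photon with $\ln k_i>t$ survives is at most $n(N_S+1)e^{-\lambda't^\nu}$. For a photon with $z=\ln k_i\leq t$, we have $sz\leq(1-\gamma)\lambda'z^\nu$, and so
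\[
\E e^{szB_i}\leq1+\eta_{k_i}sz\,e^{sz}\leq\exp\big(sz\,e^{-\gamma\lambda'z^\nu}\big).
\]
Increase $K$ until $ze^{-\gamma\lambda'z^\nu}\leq\gamma[r-C(N_S)]/(N_S+1)$ for all $z>\ln K$. The product of these expectations is then at most $e^{\gamma st}$. Markov's inequality gives
\[
Q_n(r,K)\leq n(N_S+1)e^{-\lambda't^\nu}+e^{-(1-\gamma)^2\lambda't^\nu}.
\]
With $\nu=1$, Lemma~\ref{lem:reduction} proves sufficiency in (a). With $\nu<1$, the term $e^{-cn}$ in that lemma is negligible, and we obtain (b) by letting $\gamma\downarrow0$, $\lambda'\uparrow\lambda$ and $r\uparrow R$.

\emph{Upper bound in (c).} Fix $\lambda'>\lambda$, $r<R$ and $\gamma>0$ with $r-\gamma>C(N_S)$. Take $K$ large enough that, for $k>K$,
\[
\eta_k\leq\lambda'(\ln k)^{-\nu},\qquad\eta_k\ln k\leq\frac{\gamma}{4(N_S+1)} .
\]
Put $z_0=n/(\ln n)^2$. Call a photon \emph{near} if $\ln k_i\leq z_0$, and \emph{far} otherwise. The event in (\ref{eq:Q}) requires at least one of the following three events.

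The first is that the near photons contribute at least $\gamma n$ to the sum. If $X$ is their contribution, the inequality $e^z-1\leq2z$ on $[0,1]$ gives $\E e^{X/z_0}\leq e^{\gamma n/(2z_0)}$. This event therefore has probability at most $e^{-\gamma(\ln n)^2/2}=o(n^{1-\nu})$.

The second is that at least two far photons survive. Its probability is at most
\[
(\ell\lambda'z_0^{-\nu})^2=O\big(n^{2-2\nu}(\ln n)^{4\nu}\big)=o(n^{1-\nu}).
\]

The third is that a photon with $\ln k_i\geq n[r-\gamma-C(N_S-x)]$ survives. Its probability is at most
\[
\frac{(nx+1)\lambda'}{n^\nu[r-\gamma-C(N_S-x)]^\nu}\leq\lambda'\kappa_\nu(r-\gamma)\,n^{1-\nu}+O(n^{-\nu}).
\]

All three estimates are uniform over the choices in (\ref{eq:Q}). Apply Lemma~\ref{lem:reduction}, and let $\lambda'\downarrow\lambda$, $\gamma\downarrow0$ and $r\uparrow R$.
\end{proof}

\begin{remark}
For a monochromatic free-space link between finite apertures, $\sum_k\eta_k$ is the Fresnel number product, which is finite \cite{SGE05}. Part (a) thus gives an exponential strong converse for the full normal-mode decomposition of such a link. The channels that violate the strong converse have many more weak modes than these links do.
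\end{remark}

\section{Feedback removes the threshold}
\label{sec:feedback}

The constant $1/e$ depends on the sender committing her photons before she learns whether any has arrived. If the receiver can report an arrival, she can stop sending risky pulses and spend the remaining photons on a reliable code.

\begin{proposition}
\label{prop:feedback}
Suppose that $\eta_k\ln k\to\Lambda\in(0,\infty)$, that $R>C(N_S)$, and that
\begin{equation}
\varepsilon>\exp\left(-\Lambda\int_0^{N_S}\frac{dx}{R-C(N_S-x)}\right).
\label{eq:feedback}
\end{equation}
For all large $n$, there is a protocol with at least $e^{nR}$ messages and average error at most $\varepsilon$ that never sends more than $nN_S$ photons. The number of classical feedback bits it uses is bounded independently of $n$.
\end{proposition}

\begin{proof}
Fix an integer $J$ and a number $\gamma>0$. For $1\leq i\leq J$, put $x_i=iN_S/J$ and $y_i=R-C(N_S-x_i)+\gamma$. The message is a string of $\lceil nR/\ln2\rceil$ bits.

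In channel use $i$, the sender takes the first $\lfloor ny_i/\ln2\rfloor$ bits, or the whole message if it is shorter. She sends $\lfloor nN_S/J\rfloor$ photons in the mode that these bits label, among the first $\lceil e^{ny_i}\rceil$ modes. The receiver returns one bit saying whether he detected a photon.

If the first detection occurs in use $i$, they stop this procedure. The remaining bits, if there are any, have rate at most $C(N_S-x_i)-\gamma+o(1)$. By Lemma~\ref{lem:capacity}(c), they can be sent over the last $n-J$ uses with at most $n(N_S-x_i)$ photons and vanishing average error. Summing over the $J$ possible values of $i$, the total error is at most
\[
\prod_{i=1}^J\big(1-\tau(ny_i)\big)^{\lfloor nN_S/J\rfloor}+o(1)
=\exp\Big(-\Lambda\sum_{i=1}^J\frac{N_S}{Jy_i}\Big)+o(1).
\]
The sum approaches the integral in (\ref{eq:feedback}) as $J\to\infty$ and $\gamma\to0$.
\end{proof}

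Write $C=C(N_S)$. Concavity gives $C(N_S-x)\geq(1-x/N_S)C$, so the right side of (\ref{eq:feedback}) is at most $(1-C/R)^{\Lambda N_S/C}$. This tends to zero as $R\downarrow C$. With feedback, every positive error probability therefore allows some rate above $C(N_S)$. We do not claim that (\ref{eq:feedback}) is optimal.

\section{Conclusion}

We have found the exact reach of the Wilde--Winter theorem among pure-loss channels under a maximum photon number constraint. The capacity is finite when $\eta_k=O(1/\ln k)$. Within that class, the strong converse holds precisely when $\eta_k=o(1/\ln k)$, and it is exponential precisely when $\eta_k$ decays at least as a power of $k$. When the strong converse fails, a reliable code together with one risky pulse approaches the best limiting success probability, and the limiting error stays above $1/e$.

Two questions remain open. One is whether the protocol of Proposition~\ref{prop:feedback} is optimal among all protocols with classical feedback. The other is the value of $\liminf_nP_n(R)$ when $\eta_k\ln k$ does not converge.

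\section*{Appendix}

We prove Lemma~\ref{lem:feige}, which is a case of conjectures of Samuels \cite{S66} and Feige \cite{F06}. The ideas in this proof are not ours. The insertion into chains comes from Vlassis and Thomas \cite{VT26}, who proved the validity of Gaffke's test \cite{G05}. The convex-geometric step follows the derivations of Feige's conjecture from their theorem \cite{FHWYZZ26,NW26}.

The case $\ell=0$ is trivial. We may also assume that every $p_i<1$. Indeed, replacing each $p_i=1$ by $1-\xi$ increases its weight and lowers the probability in question by at most $\ell\xi$, and we can let $\xi\to0$.

Let $E_0,\ldots,E_\ell$ be independent exponential variables of mean one. For $A\subseteq\{1,\ldots,\ell\}$, put
\[
W_A=\sum_{i\in A}E_i/p_i-\sum_{i=0}^\ell E_i,\qquad\phi(A)=\Pr\{W_A\leq0\}.
\]
The function $\phi$ decreases under inclusion, and $\phi(\emptyset)=1$. Each maximal chain $\emptyset=A_0\subset A_1\subset\cdots\subset A_\ell$ therefore defines a probability distribution, which gives mass $\phi(A_j)-\phi(A_{j+1})$ to $A_j$ for $j<\ell$ and mass $\phi(A_\ell)$ to $A_\ell$. We call it a \emph{chain law}.

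\medskip\noindent\textbf{Step 1: the law of $\{i:B_i=1\}$ is a mixture of chain laws.}
We use induction on $\ell$, starting from $\ell=0$. Fix a chain on $\ell$ indices, and add an index $*$ with parameter $p$. It suffices to show that the product of the given chain law and an independent Bernoulli variable of mean $p$ is a mixture of chain laws on $\ell+1$ indices.

Let $E,E'$ be two more independent exponential variables of mean one. Write $d(X)$ for the value at zero of the continuous density of $X$. If $V$ has a density and is independent of $E,E'$, then for $c\geq0$,
\begin{equation}
\Pr\{V-E\leq0\}-\Pr\{V+cE\leq0\}=(1+c)\,d(V-E+cE').
\label{eq:identity}
\end{equation}
To check this, condition on $V=z$. Both sides become $e^{-z}$ for $z>0$ and $e^{z/c}$ for $z<0$, where the latter is read as zero if $c=0$.

Put $\alpha=1/p-1>0$ and $W_j=W_{A_j}$, and define
\[
f_j=\Pr\{W_j\leq0\},\qquad u_j=\Pr\{W_j-E\leq0\},\qquad v_j=\Pr\{W_j+\alpha E\leq0\}.
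\]
On the enlarged index set, $u_j$ and $v_j$ are the values of $\phi$ at $A_j$ and $A_j\cup\{*\}$. We have $v_j\leq f_j\leq u_j$ and $v_j<u_j$. Define $\theta_j\in[0,1]$ by $f_j=\theta_jv_j+(1-\theta_j)u_j$. Then $\theta_0=0$, and (\ref{eq:identity}) gives
\begin{equation}
\theta_j=\frac{u_j-f_j}{u_j-v_j}=\frac{p\,d(W_j-E)}{d(W_j-E+\alpha E')}.
\label{eq:theta}
\end{equation}
Set $\theta_{\ell+1}=1$ and $f_{\ell+1}=v_{\ell+1}=0$. We claim that, for $0\leq j\leq\ell$,
\begin{equation}
\theta_{j+1}(v_j-v_{j+1})=p(f_j-f_{j+1}),\qquad\theta_j\leq\theta_{j+1}.
\label{eq:claims}
\end{equation}

For $j<\ell$, let $i$ be the element of $A_{j+1}\setminus A_j$, and put $c=1/p_i-1$. Then $W_j=V-E_i$ and $W_{j+1}=V+cE_i$, with $V$ independent of $E_i$. By (\ref{eq:identity}),
\[
f_j-f_{j+1}=(1+c)\,d(W_{j+1}-E),\qquad v_j-v_{j+1}=(1+c)\,d(W_{j+1}-E+\alpha E').
\]
Together with (\ref{eq:theta}), this proves the equality in (\ref{eq:claims}). For $j=\ell$, write $W_\ell=Z-E_0$, where $Z\geq0$ is independent of $E_0$. Then $v_\ell=\E e^{-Z-\alpha E}=p\,\E e^{-Z}=pf_\ell$, as required.

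The inequality in (\ref{eq:claims}) is clear for $j=0$ and $j=\ell$. For $1\leq j<\ell$, let $h$ be the density of $V-E$. This variable is a linear combination of independent exponentials with coefficients of both signs. Hence $h$ is positive everywhere, and it is log-concave because convolution preserves log-concavity. It follows that $\psi(z)=\E h(z-\alpha E')/h(z)$ is nondecreasing. By (\ref{eq:theta}),
\[
\frac p{\theta_j}=\frac{\E[\psi(E_i)h(E_i)]}{\E h(E_i)}\geq\psi(0)\geq\frac{\E[\psi(-cE_i)h(-cE_i)]}{\E h(-cE_i)}=\frac p{\theta_{j+1}}.
\]
This completes the proof of (\ref{eq:claims}).

We can now choose a random $J\in\{0,\ldots,\ell\}$ with $\Pr\{J<j\}=\theta_j$. Given $J$, draw a set from the law of the enlarged chain
\[
A_0\subset\cdots\subset A_J\subset A_J\cup\{*\}\subset\cdots\subset A_\ell\cup\{*\}.
\]
This set contains $A_j$ with probability $\theta_jv_j+(1-\theta_j)u_j=f_j$. Its restriction to the old indices therefore has the original chain law. It equals $A_j\cup\{*\}$ with probability $\theta_{j+1}(v_j-v_{j+1})=p(f_j-f_{j+1})$. Thus $*$ is present with probability $p$, independently of the old indices, and the induction is complete.

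Under any chain law, the sets with $\phi(A)\leq q$ form a final segment of the chain, whose total mass is at most $q$. By Step 1, for every $q\in[0,1]$,
\begin{equation}
\Pr\big\{\phi(\{i:B_i=1\})\leq q\big\}\leq q.
\label{eq:valid}
\end{equation}

\medskip\noindent\textbf{Step 2: a set of large weight has small $\phi$.}
Suppose that $s=\sum_{i\in A}1/p_i\geq t$. The vector with entries $X_i=E_i/\sum_{j=0}^\ell E_j$ is uniform on an $\ell$-dimensional simplex. The variable $Y=\sum_{i\in A}X_i/p_i$ is a nonconstant linear function on that simplex, with minimum zero and mean $\mu=s/(\ell+1)\geq1$. Moreover, $\phi(A)=\Pr\{Y\leq1\}$.

By the Brunn--Minkowski inequality, $G(y)=\Pr\{Y\geq y\}^{1/\ell}$ is concave on the range of $Y$. The variable $G(Y)^\ell$ is uniform on $[0,1]$, so Jensen's inequality gives $G(\mu)\geq\E G(Y)=\ell/(\ell+1)$. Since $G(0)=1$ and $1\leq\mu$, concavity yields
\[
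G(1)\geq\Big(1-\frac1\mu\Big)+\frac1\mu\cdot\frac\ell{\ell+1}=1-\frac1s\geq1-\frac1t .
\]
Hence $\phi(A)\leq1-(1-1/t)^\ell$. Applying (\ref{eq:valid}) with $q=1-(1-1/t)^\ell$ proves the lemma. \qed

\end{document}
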